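# A Phase Transition at $1/\pi$ for Roos's Conjecture on the Full-Newton Step Infeasible Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration bound of Roos's full-Newton step infeasible interior-point algorithm is proportional to $\bar\kappa(\zeta)\sqrt n$, where $\zeta$ is the size of the starting point. Experiments with random problems led Roos to conjecture that $\bar\kappa(\zeta)=1$ for large $\zeta$, and Gu and Roos found a counterexample. We ask whether the conjecture is true for random problems. Let the $m\times n$ constraint matrix be Gaussian, with $m/n\to\alpha\in(0,1)$. If an optimal solution is planted independently of the matrix, the conjecture holds with high probability when $\min(\alpha,1-\alpha)<1/\pi$. This threshold is sharp: the worst limiting value of $\bar\kappa^2$ over planted solutions is $\max\{1,\pi\min(\alpha,1-\alpha)\}$. For $\alpha=1/2$, with high probability every solvable problem with the given matrix is a counterexample. Nevertheless, for each $\alpha$, with high probability the unmodified algorithm has an $O(\sqrt n\log(1/\varepsilon))$ iteration bound for all solvable problems with that matrix.

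**Keywords:** Linear optimization, infeasible interior-point method, random matrix, phase transition.

**AMS Subject Classification:** 90C05, 90C51, 60D05

## 1 Introduction

Infeasible interior-point methods approach feasibility and optimality at the same time. Roos [10] designed such a method that takes only full Newton steps. It applies to the problems

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$. We call $(b,c)$ *solvable* if an optimal solution $(\bar x,\bar y,\bar s)$ exists. A number $\zeta>0$ is *admissible* if $\zeta\ge\|\bar x+\bar s\|_\infty$ for some optimal solution.

The algorithm starts at $(\zeta e,0,\zeta e)$ and follows, as $\nu$ decreases from 1 to 0, the solution with $x,s>0$ of

$$b-Ax=\nu(b-\zeta Ae),\qquad c-A^Ty-s=\nu(c-\zeta e),\qquad xs=\nu\zeta^2e. \tag{1}$$

Each iteration multiplies $\nu$ by a fixed factor $1-\theta$ and uses at most four Newton steps. Define

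$$\kappa(\zeta,\nu)=\frac{\sqrt{\|x\|^2+\|s\|^2}}{\zeta\sqrt{2n}},\qquad \bar\kappa(\zeta)=\sup_{0<\nu\le1}\kappa(\zeta,\nu).$$

Then $\bar\kappa(\zeta)\ge\kappa(\zeta,1)=1$. The analysis in [10, Section 4] shows that, for admissible $\zeta$ and any $\theta\le1/(3\bar\kappa(\zeta)\sqrt{2n})$, the gap and the residuals fall below $\varepsilon$ within

$$O\left(\frac1\theta\log\frac{\max\{n\zeta^2,\|b-\zeta Ae\|,\|c-\zeta e\|\}}{\varepsilon}\right) \tag{2}$$

Newton steps.

Roos proved that $\bar\kappa(\zeta)\le\sqrt{2n}$ and conjectured that $\bar\kappa(\zeta)=1$ for all sufficiently large $\zeta$. His evidence was several hundred thousand random problems. Gu and Roos [5] then constructed problems with $\bar\kappa(\zeta)$ of order $\sqrt n$, and the later variant [11] keeps $1/\theta$ of order $n$. The counterexample leaves open whether the conjecture is true for *random* problems, and we have not found this question in the literature.

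We take $A$ *Gaussian*, that is, with independent standard normal entries. We plant an optimal solution, as in the models of Todd [13] (see also [1, 15]).

**Theorem 1.1** *For every $\delta\in(0,\frac12)$ there is a constant $K$ with the following property. Let $n\ge K$ and $\delta\le m/n\le1-\delta$. Fix $\bar x,\bar s\ge0$ with $\bar x\bar s=0$, let $A$ be Gaussian, and put $b=A\bar x$ and $c=A^T\bar y+\bar s$, with $\bar y$ arbitrary. Then, with probability at least $1-2\exp(-\sqrt n/2)$,*

$$\bar\kappa(\zeta)^2\le\max\left\{1,\ \pi\,\frac{\min(m,n-m)}{n}+\delta\right\}\quad\text{for all positive }\zeta\ge K\|\bar x+\bar s\|_\infty .$$

Below the threshold $1/\pi$ we therefore get the exact equality $\bar\kappa(\zeta)=1$, however badly the planted solution is scaled. The next theorem shows that the constant $\pi$ is optimal and that the independence of $A$ and $(\bar x,\bar s)$ cannot be dropped.

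**Theorem 1.2** *Let $A$ be Gaussian, $m/n\to\alpha\in(0,1)$, $\alpha_*=\min(\alpha,1-\alpha)$ and $\delta>0$. Each of the following holds with probability tending to 1.*

*(a) If $\alpha\neq\frac12$, a suitable deterministic pair $\bar x,\bar s\in\{0,1\}^n$, planted as in Theorem 1.1, gives $\bar\kappa(\zeta)^2\ge\pi\alpha_*-\delta$ for all $\zeta\ge1$.*

*(b) If $\alpha_*\ge0.45$, every solvable $(b,c)$ has $\liminf_{\zeta\to\infty}\bar\kappa(\zeta)^2\ge1.01$. If $\alpha=\frac12$, the same holds with $\pi/2-\delta$ in place of $1.01$.*

*(c) If $\alpha_*\le0.01$, some solvable $(b,c)$ depending on $A$ has $\liminf_{\zeta\to\infty}\bar\kappa(\zeta)^2\ge0.011/\alpha_*>1$.*

The conjecture was meant to yield an $O(\sqrt n)$ iteration bound. For Gaussian matrices of proportional dimensions that consequence survives, even if $b$ and $c$ are chosen after seeing $A$.

**Theorem 1.3** *For every $\delta\in(0,\frac12)$ there is a constant $K$ such that the following holds with probability at least $1-2\exp(-\sqrt n/2)$, whenever $n\ge K$, $\delta\le m/n\le1-\delta$ and $A$ is Gaussian. For every solvable $(b,c)$ and admissible $\zeta$ one has $\bar\kappa(\zeta)\le K$, and the bound (2) holds with $\theta=1/(K\sqrt n)$. If instead $K/\sqrt n\le\theta<1$, then the first step leaves the nonnegative orthant for some solvable $(b,c)$ and admissible $\zeta$.*

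For comparison, Anstreicher, Ji, Potra and Ye [1] proved that an infeasible method finds an exact solution in $O(n\log n)$ expected iterations on a planted model. The self-dual embedding [16] attains the factor $\sqrt n$ for every matrix, but it follows a different path in an enlarged problem.

The limiting equations that we obtain are of a type known from message passing [2] and from the convex Gaussian min-max theorem [12]. Versions that are uniform in a regularization parameter appear in [8]. Here the parameters $\nu$ and $\zeta$ range over arbitrarily many scales, and we treat them all at once by combining Gordon's theorem [4] with the rearrangement inequality. Gordon's inequality was used in a related way in [9], to compare projections of Gaussian data with the normal law.

Section 2 treats a fixed matrix. Section 3 isolates the property of Gaussian matrices that we need and proves Theorem 1.3. Section 4 proves Theorems 1.1 and 1.2, using inequalities for one normal variable that are collected in the Appendix.

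Throughout, $e$ is the all-one vector, $e_i$ is the $i$-th unit vector, and $\|\cdot\|$ is the Euclidean norm. Products, quotients and roots of vectors are componentwise. We write $\mathcal L$ for the null space of $A$, $Q$ for the orthogonal projection onto $\mathcal L^\perp$, and $t_+=\max(t,0)$. The letter $g$ denotes a standard normal variable, and $k=\mathbf Eg_+=1/\sqrt{2\pi}$.

## 2 The path for a fixed matrix

### 2.1 Normalization

After dividing $b$ and $c$ by an admissible $\zeta$, we may assume that $\zeta=1$ and $\sigma:=\|\bar x+\bar s\|_\infty\le1$. Put

$$\hat x=\nu e+(1-\nu)\bar x,\qquad \hat s=\nu e+(1-\nu)\bar s.$$

Then (1) becomes

$$u:=x-\hat x\in\mathcal L,\qquad v:=s-\hat s\in\mathcal L^\perp,\qquad xs=\nu e. \tag{3}$$

By the implicit function theorem, the positive solution depends continuously on $(\hat x,\hat s)$. The system is symmetric under interchanging $(x,\bar x,\mathcal L,m)$ with $(s,\bar s,\mathcal L^\perp,n-m)$. If $A$ is Gaussian, both subspaces are uniformly distributed.

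As in [10, Section 4.6], the relation $u^Tv=0$ gives

$$\hat s^Tx+\hat x^Ts=n\nu+\hat x^T\hat s. \tag{4}$$

The entries of $\hat x$ and $\hat s$ lie in $[\nu,1]$, and $\hat x_i\hat s_i\le\nu(\nu+(1-\nu)\sigma)\le\nu$. Hence

$$e^T(x+s)\le\frac{\hat s^Tx+\hat x^Ts}{\nu}\le n\bigl(1+\nu+(1-\nu)\sigma\bigr)\le2n. \tag{5}$$

Finally, $xs=\nu e$ implies

$$\kappa^2=\nu+\frac{\|x-s\|^2}{2n},\qquad x-s=u-v+(1-\nu)(\bar x-\bar s). \tag{6}$$

### 2.2 Bound for $\kappa$ in terms of distortion

Define the *distortion* of $A$ by

$$\Lambda=\max\left\{\sqrt n\,\|z\|/\|z\|_1:\ 0\ne z\in\mathcal L\cup\mathcal L^\perp\right\}\ge1.$$

**Lemma 2.1** *One has $\|u\|+\|v\|\le6\Lambda(1-\nu)\sqrt n$ and $\kappa^2\le\nu+25\Lambda^2(1-\nu)^2$. In particular, $\bar\kappa\le5\Lambda$.*

**Proof:** By (4), and since $\nu\le\sqrt{\hat x_i\hat s_i}\le\sqrt\nu$,

$$\bigl\|\sqrt{\hat sx}-\sqrt{\hat xs}\bigr\|^2=\sum_i\bigl(\sqrt\nu-\sqrt{\hat x_i\hat s_i}\bigr)^2\le n(1-\nu)^2.$$

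The Cauchy–Schwarz inequality and (5) give $\|\hat sx-\hat xs\|_1\le2n(1-\nu)$, and therefore $\|x-s\|_1\le4n(1-\nu)$. The number $\sqrt\nu$ lies between $x_i$ and $s_i$, and within $1-\nu$ of both $\hat x_i$ and $\hat s_i$. Thus $\|u\|_1+\|v\|_1\le6n(1-\nu)$, which proves the first claim. It follows that $\|x-s\|\le7\Lambda(1-\nu)\sqrt n$, and (6) gives the rest. $\square$

### 2.3 Choice of $\theta$

**Theorem 2.2** *If $\theta\le1/(22\Lambda\sqrt n)$, then (2) holds for all solvable $(b,c)$ and admissible $\zeta$. If $3\Lambda/\sqrt n\le\theta<1$, then the first step produces a negative entry for some solvable $(b,c)$ and admissible $\zeta$.*

**Proof:** The first claim follows from Lemma 2.1, since $15\sqrt2<22$.

For $\zeta=1$, the first step of the algorithm [10, Section 3.3] is determined by

$$\Delta x-\theta(\bar x-e)\in\mathcal L,\qquad \Delta s-\theta(\bar s-e)\in\mathcal L^\perp,\qquad\Delta x+\Delta s=0.$$

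Hence $\Delta x=\theta Q(\bar x-e)-\theta(I-Q)(\bar s-e)$. By symmetry let $m\ge n/2$, and choose $i$ with $\|Qe_i\|^2=Q_{ii}\ge\frac12$. Take $\bar s=0$ and let $\bar x$ range over $\{0,1\}^n$. The largest and smallest values of $\Delta x_i$ then differ by

$$\theta\|Qe_i\|_1\ge\theta\sqrt{n/2}\,/\Lambda>2.$$

For some $\bar x$, one of the new entries $1\pm\Delta x_i$ is therefore negative. $\square$

## 3 Gaussian matrices

### 3.1 Idea underlying the proof

Every vector in a random subspace, once sorted, is well correlated with a sorted normal sample. We apply this to $u\in\mathcal L$ and to $-v\in\mathcal L^\perp$. Because $xs=\nu e$, the two vectors are sorted by essentially the same permutation, so their correlations add. The sum is the largest that the Cauchy–Schwarz inequality permits. This forces a weighted difference of $u$ and $v$ to look like a normal sample.

### 3.2 Regular matrices

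Divide $\{1,\dots,n\}$ into consecutive *blocks* of sizes between $\sqrt n/2$ and $2\sqrt n$. Let $z^\uparrow$ be the vector obtained by sorting $z$ increasingly within each block. Let $G$ be the vector whose entries in a block of size $j$ are the normal quantiles of orders $1/(j+1),\dots,j/(j+1)$.

The empirical distribution of a block of $G$ converges to the normal law, together with its second moment. The same holds for a standard normal vector $\mathbf g$, and $\mathbf E\|\mathbf g^\uparrow-G\|=o(\sqrt n)$. Define

$$W(z)=G^Tz^\uparrow,\qquad \rho_n=\mathbf E\|\mathbf g^\uparrow-G\|+1+n^{1/4}=o(\sqrt n).$$

Thus $W(z)$ is the maximum of $\tilde G^Tz$ over all rearrangements $\tilde G$ of $G$ within blocks. It is a seminorm that vanishes on vectors that are constant on each block.

We call $A$ *regular* if

$$W(z)\ge(\sqrt m-\rho_n)\|z\|\quad(z\in\mathcal L),\qquad W(z)\ge(\sqrt{n-m}-\rho_n)\|z\|\quad(z\in\mathcal L^\perp).$$

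**Lemma 3.1** *A Gaussian matrix is regular with probability at least $1-2\exp(-\sqrt n/2)$.*

**Proof:** We use Gordon's theorem [4]. Let $T$ be a closed subset of the unit sphere with $\mathbf E\max_{z\in T}\mathbf g^Tz\le\sqrt j-1-t$, where $t>0$. Then a uniformly distributed subspace of codimension $j$ misses $T$ with probability at least $1-\exp(-t^2/2)$.

Take $T=\{z:\|z\|=1,\ W(z)\le\sqrt j-\rho_n\}$. For $z\in T$,

$$\mathbf g^Tz\le(\mathbf g^\uparrow)^Tz^\uparrow\le W(z)+\|\mathbf g^\uparrow-G\|.$$

So the hypothesis holds with $t=n^{1/4}$. Apply this with $j=m$ and with $j=n-m$. $\square$

The next lemma is a form of Kashin's theorem [6].

**Lemma 3.2** *If $A$ is regular, $\delta\le m/n\le1-\delta$ and $n$ is large enough in terms of $\delta$, then $\Lambda$ is bounded by a constant depending only on $\delta$.*

**Proof:** Choose $R$ with $\mathbf E(|g|-R)_+^2<\delta/4$. For large $n$ and $z\in\mathcal L\cup\mathcal L^\perp$,

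$$\tfrac34\sqrt{\delta n}\,\|z\|\le W(z)\le R\|z\|_1+\tfrac12\sqrt{\delta n}\,\|z\|.$$

Hence $\Lambda\le4R/\sqrt\delta$. $\square$

Theorem 1.3 follows from Lemmas 2.1, 3.1 and 3.2 and Theorem 2.2.

### 3.3 A normal profile

We now consider sequences with $n\to\infty$ and omit the index $n$. Call $z$ *negligible* if $\|z\|=O(\sqrt n)$ and, for every fixed $t>0$, only $o(n)$ entries exceed $t$ in absolute value. Since the squared entries of $G$ are uniformly integrable, a negligible $z$ satisfies $W(z)=o(n)$.

**Lemma 3.3** *Let $A$ be regular. Let $U\in\mathcal L$ and $V\in\mathcal L^\perp$ satisfy $\|U\|^2=m$ and $\|V\|^2=n-m$, and put $h=U-V$. Suppose that $\max_i|U_i-f_i(h_i)|\to0$, where $f_1\le\dots\le f_n$ are nondecreasing 1-Lipschitz functions. Then $\|h^\uparrow-G\|=o(\sqrt n)$.*

**Proof:** Note that $\|h\|^2=n$. In each block choose an index $i^*$ that minimizes $|f_i(0)|$, and put $\tilde U_i=f_{i^*}(h_i)$ for $i$ in that block. Then $|\tilde U_i|\le|U_i|+2|h_i|+o(1)$, so $\|U-\tilde U\|=O(\sqrt n)$.

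We claim that $U-\tilde U$ is negligible. Fix $R\ge1$, $0<\gamma<\frac14$ and a finite $\gamma$-net of $[-R,R]$. For each net point $t$, the truncation of $f_i(t)$ to $[-2R,2R]$ is monotone in $i$. It therefore varies by more than $\gamma$ in at most $4R/\gamma$ blocks. Discard these blocks, which contain $O(\sqrt n)$ indices in total. Discard also the at most $2n/R^2$ indices with $|h_i|>R$ or $|U_i|>R$.

For any remaining $i$, let $t$ be the net point nearest to $h_i$. Then $|f_i(t)|\le R+\gamma+o(1)$, so the truncation affects neither $f_i(t)$ nor $f_{i^*}(t)$. Hence $|U_i-\tilde U_i|\le3\gamma+o(1)$. As $R$ and $\gamma$ are arbitrary, the claim follows.

Let $\tilde G$ be the rearrangement of $G$ that is ordered like $h$ within each block. In each block, both $\tilde U_i$ and $h_i-\tilde U_i$ are nondecreasing functions of $h_i$. Consequently,

$$\tilde G^Th=W(\tilde U)+W(h-\tilde U)\ge W(U)+W(-V)-o(n)\ge m+(n-m)-o(n).$$

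Since $\|\tilde G\|^2=n+o(n)$, we obtain $\|h-\tilde G\|^2=o(n)$. $\square$

## 4 Analysis of $\bar\kappa(\zeta)$

For $\eta\ge0$ put

$$\xi_\eta(t)=\tfrac12\left(t+\sqrt{t^2+4\eta}\right),\qquad \xi_\eta(-\infty)=0.$$

This function is nondecreasing and 1-Lipschitz. If two positive numbers have product $\eta$ and difference $t$, then the first of them equals $\xi_\eta(t)$.

### 4.1 Passing to the limit

We begin the proof of Theorem 1.1. Number the variables so that $\bar x_i-\bar s_i$ is nondecreasing. This numbering does not depend on $A$. By complementarity, $\bar x_i$ is then nondecreasing and $\bar s_i$ is nonincreasing. In view of Lemma 3.1, it suffices to prove the bound for every regular $A$.

Suppose that no constant $K$ works. Then there is a sequence of normalized problems with regular matrices, $n\to\infty$ and $\sigma\to0$, and of values $\nu$, such that

$$\kappa^2>\max\{1,\ \pi\min(m,n-m)/n+\delta\}.$$

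We pass to subsequences freely, and use the same letters for scalar quantities and their limits. Let $m/n\to\alpha$. We shall reach a contradiction by showing that, in the limit,

$$\alpha\le\tfrac12\quad\text{and}\quad\kappa^2\le\pi\alpha. \tag{7}$$

By Lemmas 2.1 and 3.2, $\nu$ stays bounded away from 1, and the numbers

$$p=\|u\|/\sqrt m,\qquad q=\|v\|/\sqrt{n-m}$$

are bounded. Both are positive along the sequence, because $u=0$ or $v=0$ would give $x,s\le e$ and hence $\kappa\le1$. By symmetry, reversing the order of the variables if necessary, we may assume that $q\le p$. In the limit, (6) reads

$$1\le\kappa^2=\nu+\tfrac12\bigl(\alpha p^2+(1-\alpha)q^2\bigr). \tag{8}$$

In particular, the limit of $p$ is positive. Define

$$U=\frac up,\qquad V=\frac vq,\qquad h=U-V,\qquad \eta=\frac{\nu}{pq},\qquad \ell_i=\frac{\hat s_i}q-\frac\nu p\ge0.$$

**Lemma 4.1** *The sequence $\eta$ is bounded. Along a subsequence, the empirical distribution of $(\ell_i,h_i,x_i/p)$ converges to the law of $(\ell,g,\xi)$, where $\ell\in[0,\infty]$ is independent of $g$ and $\xi=\xi_\eta(g-\ell)$. Moreover,*

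$$\mathbf E(\xi-\nu/p)^2=\mathbf E[g\xi]=\alpha\le\tfrac12. \tag{9}$$

**Proof:** Suppose that $\eta\to\infty$. We have

$$x_i=\frac{\nu/\hat s_i}{1+v_i/\hat s_i},\qquad \frac{|v_i|}{\hat s_i}\le\frac{|V_i|}{\eta p}.$$

So $u$ differs by a negligible vector from the bounded monotone vector $\nu/\hat s-\nu e$. The latter differs by a negligible vector from one that is constant on blocks. Thus $W(u)=o(n)$, contradicting regularity.

The numbers $x_i/p$ and $s_i/q$ have product $\eta$ and difference $h_i+t_i$, where $t_i=\hat x_i/p-\hat s_i/q$. Hence $x_i/p=\xi_\eta(h_i+t_i)$. The $t_i$ are nondecreasing in $i$, and $t_i=-\ell_i+o(1)$ uniformly. Lemma 3.3 applies with $f_i(t)=\xi_\eta(t+t_i)-\nu/p$ and gives $\|h^\uparrow-G\|=o(\sqrt n)$.

By monotonicity, $\arctan\ell_i$ is nearly constant on all but a vanishing fraction of the blocks. Every block of $G$ has an asymptotically normal empirical distribution. So any limit law of $(\ell_i,h_i)$ is a product law as stated, and the claim for $x_i/p$ follows by continuity.

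The $h_i^2$ are uniformly integrable, and $0\le x_i/p\le|h_i|+\sqrt\eta+o(1)$. We may therefore pass to the limit in $\|U\|^2=h^TU=m$, which gives the equalities in (9). The inequality follows from Lemma A.1. $\square$

### 4.2 The case $q>0$

If the limit of $q$ is positive, then $\ell=\nu/q-\nu/p$ is a constant. As in the Appendix, write $M=\mathbf E\xi$ and $D=M(M+\ell)-\eta$.

The averages of the entries of $U$ and of $V$ have the same limit $d=M-\nu/p$. The average of $x_i+s_i$ thus tends to $2\nu+(p+q)d$. By (5) and $x_i+s_i\ge2\sqrt\nu$,

$$0\le(p+q)d\le1-\nu. \tag{10}$$

By (9) and Lemma A.1, $d^2=\alpha-\operatorname{Var}\xi=D$. Since $0\le d\le M$, it follows that $\ell M\le\eta$.

If $\nu>0$, Lemma A.1 also gives

$$\frac qp=\frac{M-d}{M+\ell-d}\le\frac M{M+\ell}\le\frac\alpha{1-\alpha}.$$

If $\nu=0$, then $\ell=0$ and $\alpha=\frac12$, so the same bound on $q/p$ holds. In both cases $\alpha p^2+(1-\alpha)q^2\le\alpha(p+q)^2$. Now (8) and (10) yield

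$$1\le\kappa^2\le\nu+(1-\nu)^2\frac{\alpha}{2D}. \tag{11}$$

If $\ell\ge\frac34$, then $D>\alpha/2$ by Lemmas A.1 and A.3. This contradicts (11), because $\nu<1$. Hence $\ell<\frac34$, and Lemma A.2 gives $D\ge1/(2\pi)$. So $1\le\kappa^2\le\nu+(1-\nu)\pi\alpha$. This forces first $\pi\alpha\ge1$ and then $\kappa^2\le\pi\alpha$, which proves (7).

### 4.3 The case $q=0$

Now the limit of $\nu=\eta pq$ is 0, and (8) and (9) give

$$2\le2\kappa^2=\alpha p^2=p^2\,\mathbf E\xi^2. \tag{12}$$

We must show that $p^2\le2\pi$. Put $Y_i=\hat s_ix_i/\nu$. By (5), the average of the $Y_i$ is at most $1+o(1)$. With $\ell_i'=\hat s_i/q=\ell_i+o(1)$, we have along the sequence

$$Y_i=\frac{\ell_i'}{\eta}\cdot\frac{x_i}p=\frac{\ell_i'}{\ell_i'+V_i}\ge x_i,\qquad \ell_i'\ge\eta p. \tag{13}$$

By Skorokhod's representation we may regard the convergence in Lemma 4.1 as almost sure, and apply Fatou's lemma to $Y_i$. On the event $\ell=\infty$, (13) shows that $Y_i\to1$. This event has probability less than 1, because $\mathbf E\xi^2>0$.

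Suppose first that the limit of $\eta$ is 0, so that $\xi=(g-\ell)_+$. Where $0<\ell<g$, (13) gives $Y_i\to\infty$. Since $g$ and $\ell$ are independent, it follows that $\ell\in\{0,\infty\}$ almost surely. Where $\ell=0$, we have $\liminf Y_i\ge pg_+$. Therefore

$$\mathbf P(\ell=0)\,pk+\mathbf P(\ell=\infty)\le1,$$

and so $p\le1/k=\sqrt{2\pi}$.

Suppose next that the limit of $\eta$ is positive. Then $\ell\ge\eta p$, and $Y_i\to\ell\xi/\eta$ where $\ell$ is finite. Fatou's lemma gives the hypothesis of Lemma A.4. By that lemma, $p^2\le2\pi$ or $p^2\mathbf E\xi^2<2$, and (12) excludes the second alternative.

This establishes (7) in all cases and proves Theorem 1.1. $\square$

### 4.4 Lower bounds

We turn to Theorem 1.2. Let $A$ be regular with $m/n\to\alpha$, and fix $\ell>0$. For $z\ge0$ we have $W(z)\le\|(G+\ell e)_+\|\,\|z\|-\ell\|z\|_1$. Hence every nonzero nonnegative $z\in\mathcal L\cup\mathcal L^\perp$ satisfies

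$$\frac{\|z\|_1}{\sqrt n\,\|z\|}\le\frac{\sqrt{\Gamma(\ell)}-\sqrt{\alpha_*}}{\ell}+o(1),\qquad\Gamma(\ell):=\mathbf E(g+\ell)_+^2. \tag{14}$$

We use two cases of this bound.

- If $\alpha_*\ge0.45$, take $\ell=\frac34$. Since $\Gamma(\frac34)<1.4343$, the ratio is at most $0.703$ for large $n$.
- If $\alpha=\frac12$, let $\ell\downarrow0$. Since $\Gamma(0)=\frac12$ and $\Gamma'(0)=2k$, the ratio is at most $1/\sqrt\pi+o(1)$.

We also use Wendel's theorem [14]. The null space of a Gaussian $m\times j$ matrix contains a positive vector with probability $1-2^{1-j}\sum_{i<m}\binom{j-1}{i}$. This tends to 1 if $(j-2m)/\sqrt j\to\infty$.

**Proof of (a):** By symmetry let $\alpha<\frac12$. Fix a set $B$ of $2m+\lceil n^{2/3}\rceil$ indices, with complement $N$. Put $\bar x=0$, $\bar s_B=0$ and $\bar s_N=e$. With probability tending to 1, the submatrix $A_B$ is regular, has rank $m$, and has a positive null vector $z$.

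Fix such an $A$ and any $\zeta\ge1$, normalize, and let $\nu\to0$. From $z^Ts_B=\nu z^Te$ we get $s_B=O(\nu)$, and so $v_B=O(\nu)$. As $A_B$ has rank $m$, also $v=O(\nu)$. Thus $s_N$ stays away from zero and $x_N=O(\nu)$. Since $x$ is bounded by (5),

$$0=u^Tv/\nu=|B|-e^Tx_B+O(\nu).$$

Any limit point $x^*$ of $x$ is therefore supported on $B$, lies in $\mathcal L$, and has $\|x^*\|_1=|B|$. Apply (14) to $A_B$, for which $m/|B|\to\frac12$. It gives $\|x^*\|^2\ge(\pi-o(1))|B|$, uniformly in $\zeta$. Hence $\bar\kappa(\zeta)^2\ge\pi\alpha-o(1)$. $\square$

**Proof of (b):** Almost surely, one of $\mathcal L$ and $\mathcal L^\perp$ contains a positive vector. Otherwise, by Stiemke's theorem, each contains a nonzero nonnegative vector. These two vectors have disjoint supports. But almost surely such supports have sizes at least $m+1$ and $n-m+1$.

By symmetry let $0<z\in\mathcal L$. For fixed $(b,c)$ and $\nu$, the normalized solution converges, as $\zeta\to\infty$, to the solution of (3) with $\hat x=\hat s=\nu e$. That solution satisfies $z^Ts=\nu z^Te$ and, by (4), $e^T(x+s)=n(1+\nu)$.

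Letting $\nu\to0$, we obtain a nonnegative $x^*\in\mathcal L$ with $\|x^*\|_1=n$ and

$$\liminf_{\zeta\to\infty}\bar\kappa(\zeta)^2\ge\frac{\|x^*\|^2}{2n}.$$

Both claims follow from (14), since $1/(2\cdot0.703^2)>1.01$. $\square$

**Proof of (c):** By symmetry let $\alpha\le0.01$. Choose $j$ with $Q_{jj}$ maximal. Each $Q_{ii}$ has the Beta$(\frac m2,\frac{n-m}2)$ distribution, so $Q_{jj}=\alpha+o(1)$ with probability tending to 1. By linear programming duality,

$$\max\{z_j: z\in\mathcal L,\ 0\le z_i\le\tfrac12\ (i\ne j)\}=\min\{\tfrac12e^Tw_+: w\in\mathcal L^\perp,\ w_j=-1\}.$$

Every $w$ on the right has $\|w\|\ge Q_{jj}^{-1/2}$. By regularity, for large $n$,

$$\bigl\|\sqrt n\,w^\uparrow/\|w\|-G\bigr\|^2\le\bigl(2-2\sqrt{1-\alpha}+o(1)\bigr)n\le0.1002^2\,n.$$

Hence $e^Tw_+\ge(k-0.1002-o(1))\sqrt n\,\|w\|$, and the maximum on the left exceeds $0.149\sqrt{n/\alpha}$. With probability tending to 1, $\mathcal L$ contains a positive vector. Taking a convex combination, we find a positive $z\in\mathcal L$ with $z_j\ge0.149\sqrt{n/\alpha}$ and $z_i\le\frac12$ for $i\ne j$.

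The vector $w=-Qe_j/Q_{jj}$ has $w_j=-1$ and $\|w\|_\infty\le1$. So $c:=z^{-1}-e-w$ is nonnegative, and $(0,c)$ is solvable. For $\nu=1/\zeta$, the normalized solution satisfies

$$x\in\nu e+\mathcal L,\qquad s/\nu\in e+(1-\nu)c+\mathcal L^\perp,\qquad x\,(s/\nu)=e.$$

At $\nu=0$ this system in the unknowns $(x,s/\nu)$ is solved by $(z,z^{-1})$. Hence $x\to z$ as $\zeta\to\infty$, and $\liminf\bar\kappa(\zeta)^2\ge z_j^2/(2n)\ge0.011/\alpha$. $\square$

## 5 Concluding remarks

The proof explains the constant $\pi$. In the extremal problems the objective switches off all but about $2m$ variables, which is just enough for the remaining columns to have a positive null vector. On these variables $x/\zeta$ has mean 1 and mean square $\pi$, the moments of $\sqrt{2\pi}\,g_+$. This gives $\kappa^2=\pi m/n$. We do not claim that the Gaussian model coincides with the generator used in Roos's experiments.

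Theorem 2.2 is deterministic. With the estimate of Garnaev and Gluskin [3], it also covers Gaussian matrices with $m_*=\min(m,n-m)\to\infty$ at any rate. With high probability one may then take $1/\theta$ of order $n\sqrt{\log(2n/m_*)/m_*}$.

Several questions remain. The constant $K$ in Theorem 1.1 comes from a compactness argument, and we do not know whether the bound holds for every $\zeta\ge\|\bar x+\bar s\|_\infty$. The numbers $0.45$ and $0.01$ in Theorem 1.2 have not been optimized. It would also be interesting to know whether the threshold $1/\pi$ persists for other distributions of the entries of $A$.

## A Some technical lemmas

For constants $\eta,\ell\ge0$ we write

$$t=g-\ell,\qquad R=|t|,\qquad r=\sqrt{t^2+4\eta},\qquad \xi=\xi_\eta(t)=\tfrac12(t+r),$$

$$M=\mathbf E\xi,\qquad \beta=\mathbf E[g\xi],\qquad D=M(M+\ell)-\eta.$$

Then $\xi(\xi-t)=\eta$ and $\mathbf Er=2M+\ell$. Gaussian integration by parts gives $\beta=\mathbf E\xi'$, where $\xi'=\xi/r=\frac12(1+t/r)$. We also use

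$$\mathbf P(t>0\mid R)=\frac1{1+\exp(2\ell R)}. \tag{15}$$

**Lemma A.1** *One has $\operatorname{Var}\xi+D=\beta\le\frac12$ and $(1-\beta)M\le\beta(M+\ell)$. If $\ell=0$, then $\beta=\frac12$.*

**Proof:** Taking expectations in $\xi^2+\ell\xi-\eta=g\xi$ gives the identity. By (15),

$$\mathbf E[\xi'\mid R]=\tfrac12\bigl(1-(R/r)\tanh(\ell R)\bigr).$$

This is at most $\frac12$, with equality if $\ell=0$, and it is nonincreasing in $R$. Since $r$ increases with $R$, Chebyshev's correlation inequality gives $M=\mathbf E[\xi'r]\le\beta(2M+\ell)$. $\square$

**Lemma A.2** *If $\ell\le\frac34$ and $\ell M\le\eta$, then $\eta\ge k\ell$ and $D\ge k^2=1/(2\pi)$.*

**Proof:** We first show that

$$F(\ell):=\mathbf E\sqrt{(g-\ell)^2+4k\ell}-\ell-2k\ge0\qquad(0\le\ell\le\tfrac34). \tag{16}$$

Here $F(0)=0$. For $0<\ell\le k$, with $r$ evaluated at $\eta=k\ell$, differentiation gives

$$F''(\ell)=4k\,\mathbf E[(g-k)/r^3]\le4k\,\mathbf E[t/r^3]\le0,$$

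where the last step uses (15). So $F$ is concave on $[0,k]$. Since $k>0.39$, it suffices to prove (16) on $[0.39,0.75]$.

Let $\omega$ take the values $-0.91$, $-0.74$, $-0.17$, $0.65$ when $g$ lies in $(-\infty,-1)$, $(-1,0)$, $(0,1)$, $(1,\infty)$, respectively. To six decimals, $\mathbf P(g>1)=0.158655$, $\mathbf E[g;\,g>1]=0.241971$ and $k=0.398942$. These values give

$$\mathbf E[g\omega]>0.4669,\qquad\mathbf E\omega<-0.351,\qquad\mathbf E\sqrt{1-\omega^2}>0.7523.$$

From $\sqrt{t^2+4k\ell}\ge t\omega+2\sqrt{k\ell}\sqrt{1-\omega^2}$ we obtain

$$F(\ell)\ge-0.331+0.950\sqrt\ell-0.649\,\ell.$$

The right-hand side is concave and exceeds $0.004$ at both $\ell=0.39$ and $\ell=0.75$. This proves (16).

Now fix $\ell$ and let $\eta$ vary. Since $D=\frac14((\mathbf Er)^2-\ell^2)-\eta$, we have $\partial D/\partial\eta=\mathbf Er\cdot\mathbf E[1/r]-1\ge0$. If $\ell=0$, then $D=k^2$ at $\eta=0$, and the lemma follows.

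If $\ell>0$, the function $\eta\mapsto\eta-\ell M$ is convex, negative at 0, and tends to infinity. It thus has a unique zero $\eta^*$, and the hypothesis means that $\eta\ge\eta^*$. By (16), $M\ge k$ at $\eta=k\ell$, so $\eta^*\ge k\ell$. At $\eta^*$ we have $D=M^2=(\eta^*/\ell)^2\ge k^2$. The monotonicity of $D$ completes the proof. $\square$

**Lemma A.3** *If $\ell\ge\frac34$, then $\operatorname{Var}\xi<D$.*

**Proof:** By Lemma A.1,

$$\operatorname{Var}\xi-D=\operatorname{Cov}(\xi,2\xi-t)=\tfrac12\operatorname{Cov}(t+r,r).$$

Both $r$ and $R-r$ are nondecreasing in $R$, so $\operatorname{Var}r\le\operatorname{Cov}(R,r)$. It therefore suffices to show that $\operatorname{Cov}(t_+,r)<0$.

We use a standard sign-change argument. By (15), $\mathbf E[t_+\mid R]=R/(1+\exp(2\ell R))$. This function is strictly log-concave and tends to 0 at both ends of $(0,\infty)$. So $\psi(R)=\mathbf E[t_+\mid R]-\mathbf Et_+$ is positive on an interval $(R_1,R_2)$ and negative outside its closure.

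Let $\lambda(R)$ be the affine function that agrees with $r$ at $R_1$ and $R_2$. Its slope $\lambda'$ is positive. As $r$ is convex in $R$, we have $(r-\lambda)\psi\le0$. Hence

$$\operatorname{Cov}(t_+,r)=\mathbf E[r\psi]\le\mathbf E[\lambda\psi]=\lambda'\bigl(\mathbf Et_+^2-\mathbf Et_+\,\mathbf ER\bigr).$$

The ratio $\mathbf Et_+^2/\mathbf Et_+$ is the mean of the density proportional to $z\exp(-\ell z-z^2/2)$ on $z>0$. It decreases with $\ell$, whereas $\mathbf ER$ increases. At $\ell=\frac34$ we have, to five decimals, $\mathbf Et_+=0.13117$, $\mathbf Et_+^2=0.12825$ and $\mathbf ER=1.01233$. Thus $\mathbf Et_+^2/\mathbf Et_+<1<\mathbf ER$ for all $\ell\ge\frac34$. $\square$

In the last lemma $\ell$ is random. For fixed $\eta>0$ we write $M(\ell)$ for $M$, and put $Y(\ell)=\ell M(\ell)/\eta$, with $M(\infty)=0$ and $Y(\infty)=1$.

**Lemma A.4** *Let $\eta,p>0$. Let $\ell\in[\eta p,\infty]$ be independent of $g$ and finite with positive probability. If $\mathbf EY(\ell)\le1$, then $p^2\le2\pi$ or $p^2\,\mathbf E\,\xi_\eta(g-\ell)^2<2$.*

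**Proof:** Note that $pM(\ell)\le Y(\ell)$.

Suppose first that $\eta\ge\frac12$, and condition on a finite value of $\ell$. The function $\log\xi_\eta$ has derivative $1/r\le1/\sqrt2$. Herbst's argument [7, Section 5.1] shows that, for an $L$-Lipschitz function $f$, the derivative of $a\mapsto a^{-1}\log\mathbf E\exp(af(g))$ is at most $L^2/2$. Comparing $a=1$ with $a=2$ gives $\mathbf E\xi^2\le\exp(\frac12)M^2$.

With $z=\xi^2/\eta$ we have $\xi'=z/(1+z)$. The identity in Lemma A.1 then gives

$$Y(\ell)=1+\mathbf E\left[\frac{z}{\eta(1+z)}-z\right]\le1+\max_{z\ge0}\left(\frac{2z}{1+z}-z\right)=4-2\sqrt2.$$

Averaging over $\ell$, we conclude that

$$p^2\,\mathbf E\xi^2\le\exp(\tfrac12)\,\mathbf E[Y(\ell)^2]\le\exp(\tfrac12)(4-2\sqrt2)<2.$$

Suppose next that $\eta<\frac12$. We claim that $Y'>0$ at every finite point where $Y=1$. At such a point $D=M^2$ and $\eta Y'=M-\ell\beta$.

- If $\ell\le\frac34$, Lemma A.2 gives $M\ge k>\frac38\ge\ell\beta$.
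- If $\ell\ge\frac34$, Lemma A.3 gives $\beta<2M^2$, and so $\ell\beta<2\eta M<M$.

This proves the claim. Put $\ell_0=\eta p$. If $Y(\ell_0)>1$, the claim implies that $Y>1$ on $[\ell_0,\infty)$, contrary to the hypothesis. Hence $Y(\ell_0)\le1$.

If $\ell_0\le\frac34$, Lemma A.2 gives $p=\ell_0/\eta\le1/k=\sqrt{2\pi}$. Otherwise we apply Lemma A.3 at $\ell_0$, where $D\le M^2$. Since $\xi_\eta$ is nondecreasing,

$$p^2\,\mathbf E\,\xi_\eta(g-\ell)^2\le p^2\,\mathbf E\,\xi_\eta(g-\ell_0)^2<2p^2M(\ell_0)^2=2Y(\ell_0)^2\le2.\qquad\square$$
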